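# Nested Adjudication of Discrete Labels Costs a Single Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially Adjudicated Design-Based Supervised Learning (PA-DSL) collects human labels in nested tiers and corrects each tier with the next. The same budget could fund an arbitrary adaptive annotation design, analyzed with any design-unbiased pseudo-outcome. We ask how much the nested format can lose, and how the loss depends on the scale of the adjudicated label. With $J$ label sources and a binary label, the worst-case variance ratio at equal cost is $(1+o(1))\log J$. The same holds for every fixed rating scale. For labels in $\{0,\dots,L\}$, the ratio has order $\log J+\log^2L$, uniformly over $L\le J$. The results allow arbitrary prices and arbitrary dependence among coders.

## 1 Introduction

Design-based supervised learning and prediction-powered inference use a probability sample of trusted labels to correct analyses of machine-labeled data (Egami et al., 2023; Angelopoulos et al., 2023). Chew and Williams (2026) treat the case in which the human labels also need correction. In their method, PA-DSL, coders label an audit sample, an expert adjudicates part of it, and one inverse-probability correction is nested inside another. The construction extends to any number of tiers through the theory of monotone missing data (Robins et al., 1994; Tsiatis, 2006).

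There are many other ways to spend an annotation budget. Split questionnaires (Chipperfield and Steel, 2009), multilevel best linear unbiased estimators (Schaden and Ullmann, 2020), and MultiPPI (Cowen-Breen et al., 2026) sample subsets of sources that need not be nested. Brawand et al. (2026) route items among subsets of predictors, and Ham et al. (2026) let items bypass the cheap source in a testing problem. On the nested side, Chae et al. (2026) optimize sampling probabilities along a given order, and Gorodetsky et al. (2020) show that particular recursive control-variate estimators have limited variance reduction. To our knowledge, this literature does not determine what nesting costs when the target is a discrete label.

Discreteness matters for a simple reason. Any unbiased procedure can be put in nested form by averaging independent replications and truncating the sequence at random. This combines Maurey's empirical method (Pisier, 1981) with the debiasing device of McLeish (2011) and Rhee and Glynn (2015). It pays one logarithm in cost and another in variance, producing the squared logarithm familiar from multilevel Monte Carlo (Giles, 2008). An average that estimates a binary label, however, can be rounded, and it then becomes exactly right. We therefore ask: **how does the price of nesting depend on the number of points on the adjudicator's scale?**

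**Contributions.** First, for binary labels and every fixed rating scale, we show that the price is asymptotic to $\log J$, with leading constant one. Second, we find its order for all $L\le J$, namely $\log J+\log^2L$. The number of sources and the label resolution thus enter additively. Third, the upper bounds are constructive: they convert any competing procedure into a PA-DSL procedure, whatever the prices and the coder error structure.

## 2 Setup: Label Sources and the Price of Nesting

**Observed data.** Items are i.i.d. Each has free features $B=(Q,X)$, consisting of a surrogate score and covariates. There are at most $J$ paid sources, where $J\ge3$. Source $j$ has price $\kappa_j>0$ and returns a label from a finite set. One source is the adjudicator, whose label is the target $Y\in\{0,\dots,L\}$. Chew and Williams take $L=1$.

Let $x$ be the vector of labels that all sources would return on an item. We work conditionally on $B$, let $P$ be the conditional law of $x$, and write $g=\mathbb E\,Y$. A *problem* consists of the label sets, the prices, and $P$, which is unrestricted. Logarithms are natural, and $H_n=\sum_{i\le n}1/i$.

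**Annotation schemes.** A *scheme* draws a seed $a$ independently of $x$. It buys labels one at a time, choosing the next source, or stopping, on the basis of the seed and the labels already seen. It ends with a bill $z_a(x)$ and a real pseudo-outcome $f_a(x)$.

**Assumption 1 (Stable labels).** The label a source returns does not depend on which other sources were consulted.

**Assumption 2 (Design validity).** For every $x$ in the product of the label sets, $\mathbb E_a f_a(x)=Y(x)$.

The cost and variance of a scheme are
$$C=\mathbb E\,z_a(x),\qquad V=\mathbb E\,(f_a(x)-g)^2 .$$

**Target estimand.** Consider the coefficient $\beta$ solving $\mathbb E[X\{Y-h(X^\top\beta)\}]=0$, for example with $h=\operatorname{expit}$. Substituting a design-valid pseudo-outcome for $Y$ gives the score covariance
$$\mathbb E\big[XX^\top\{(g(B)-h(X^\top\beta))^2+V(B)\}\big].$$
A bound on the ratio of variances that holds for each $B$ therefore carries over to the sandwich covariance of every such estimand.

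**Nested schemes.** A *nested scheme* lists distinct sources $j_1,\dots,j_\tau$, ending with the adjudicator. It also specifies finite weights $1=W_0\le W_1\le\dots\le W_\tau$ and predictions $\mu_0,\dots,\mu_{\tau-1}$. The triple $(j_k,W_k,\mu_{k-1})$ may depend on a seed and the first $k-1$ labels.

An item in tier $k-1$ proceeds to tier $k$ with probability $W_{k-1}/W_k$. Let $R_k$ indicate that it reaches tier $k$, and set $R_0=1$ and $\mu_\tau=Y$. The pseudo-outcome is
$$\widetilde Y=\mu_0+\sum_{k=1}^{\tau}R_kW_k(\mu_k-\mu_{k-1}).\tag{1}$$
It is unbiased for $Y$ given $x$ and the seed. Two-coder PA-DSL with audit probability $\pi$ and adjudication probability $\rho$ is the case $W_1=W_2=1/\pi$ and $W_3=1/(\pi\rho)$.

**The price of nesting.** Let $V_{\rm nest}(C)$ be the infimum of the variances of nested schemes costing at most $C$. Define
$$\Lambda(J,L)=\sup\frac{V_{\rm nest}(C)}{V},$$
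where the supremum runs over all problems and all design-valid schemes with $0<V<\infty$.

## 3 Estimator: Nested Replay of an Arbitrary Scheme

Fix a design-valid competitor and put $F_a=f_a(x)-g$. We simulate many independent runs of it on the *same* item. Each label is bought at most once and is shared among the runs.

**Step 1 — Replay.** Let runs arrive according to a unit-rate Poisson process. Order those that have arrived by time $t$ by their bills, $z_1(t)\ge z_2(t)\ge\cdots$, breaking ties at random and padding with zeros.

The procedure $\mathrm{Replay}(t)$ raises a common cap from zero and advances each run as far as its own bill stays within the cap. It stops when at most one run is unfinished, which happens at the cap $z_2(t)$. It then buys every source priced at most $z_J(t)$. Thus it learns the output of every run except possibly the most expensive one.

**Step 2 — Round.** Omit the most expensive run and compute
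$$\hat y_t=g+\frac1t\sum_{i\ge2}F_i,\qquad \hat v_t=\frac1{t^2}\sum_{i\ge2}F_i^2 .$$
Let $m_t$ be a point of $\{0,\dots,L\}$ nearest to $\hat y_t$. Call the item *unsettled* on the event $U_t=\{1<\hat v_t\le L^2\}$.

**Step 3 — Date the purchases.** A *plan* buys sources until it has bought the adjudicator. It gives the purchases finite dates $0=s_0<s_1\le\dots\le s_\tau$ and issues a forecast $\phi_s\in[0,L]$ at each date $s<s_\tau$. The $k$th source, its date, and the forecasts on $[s_{k-1},s_k)$ depend only on the plan's seed and the first $k-1$ labels. Put
$$\mathsf{Spend}=\mathbb E\sum_k\frac{\kappa_{j_k}}{s_k},\qquad \mathsf{Err}=\mathbb E\int_0^{s_\tau}(\phi_s-Y)^2\,ds .$$
Appendix A turns dates into sampling weights and shows that every plan gives
$$V_{\rm nest}(C)\le V+\frac{\mathsf{Spend}\cdot\mathsf{Err}}{C}.\tag{2}$$

**Algorithm 1 (Nested replay).** Set $\alpha=\sqrt{V/C}\,/\log(2L)$. Draw $\zeta$ uniformly on $(0,1)$ and let $t_k=2^{k+\zeta}$ for $k\in\mathbb Z$. Process the blocks $t=t_k$ in increasing order, stopping once the adjudicator is bought.

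1. With the result of $\mathrm{Replay}(t)$ in hand, execute $\mathrm{Replay}(2t)$.
2. Consider a purchase that brings the spending in this block to $w$. Its provisional date is $\min\{t,\alpha\sqrt{w/\hat v_t}\}$ on $U_t$, and $t$ otherwise.
3. Its actual date is the largest provisional date so far. Forecast $m_t$ between the previous purchase date and this one.

Nothing is bought before the first run arrives, so there is a first nonempty block.

**Why a logarithm is saved.** Replay spends $\log J+O(1)$ times the competitor's cost, whatever the prices. Outside the unsettled periods, the rounded forecast has integrated squared error $O(V)$. Unsettled periods can produce more error, but they are visible from the data and effectively occupy only $O(\log 2L)$ doublings of time. Sampling more heavily during those periods alone reduces their error to $O(V)$ at an additional cost of $O(C\log^2 2L)$.

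**Proposition 1 (The price of nesting discrete labels).**

*(a) For every fixed $L\ge1$,*
$$\lim_{J\to\infty}\frac{\Lambda(J,L)}{\log J}=1 .$$

*(b) There are absolute constants $k_1,k_2>0$ such that, for all $J\ge3$ and $1\le L\le J$,*
$$k_1(\log J+\log^2L)\le\Lambda(J,L)\le k_2(\log J+\log^2L).$$

Section 4 proves the lower bounds. Appendix D shows that Algorithm 1 attains the upper bound in (b). Appendix E gives a second plan that attains the constant in (a).

The analysis borrows the truncation argument behind complete convergence (Hsu and Robbins, 1947; Erdős, 1949), the idea of deleting an extreme term from a sum (Mori, 1976), and self-normalization (de la Peña et al., 2009). Giles and Haji-Ali (2019) use a related form of adaptive refinement to estimate threshold probabilities.

## 4 Results: Matching Lower Bounds

Both examples below have $n$ exchangeable binary coders $G_1,\dots,G_n$ at unit price and an adjudicator at price $n$. In both, $Y$ is almost surely a symmetric function of the coder labels. Write
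$$M_k=\mathbb E[Y\mid G_1,\dots,G_k],\qquad d_k=\operatorname{Var}(M_k\mid G_1,\dots,G_{k-1}).$$
Appendix A shows that every nested scheme, with cost $C'$ and variance $V'$, satisfies
$$\sqrt{C'V'}\ge\sum_{k=1}^n\mathbb E\sqrt{d_k}.\tag{3}$$

**Claim 1: binary labels force $\Lambda(J,L)\ge\log J-1$.** Take $n=J-1$ and $Y\sim\mathrm{Bernoulli}(\psi)$. No coder flags a negative item. On a positive item, the number $D$ of flags is uniform on $\{1,\dots,n\}$, and the flagging coders form a uniformly random set of that size.

If $D$ were uniform on $\{0,\dots,n\}$, the labels would be i.i.d. Bernoulli$(p)$ given a uniform $p$. The first flag would then occur at position $k$ with probability $\int_0^1p(1-p)^{k-1}dp=1/\{k(k+1)\}$. Conditioning on $D\ge1$ increases this probability.

The event that the first $k-1$ coders give no flag has probability at least $1-\psi$. On this event $M_{k-1}\le\psi$, and the next coder flags with conditional probability at least $\psi/\{k(k+1)\}$. A flag makes $M_k=1$. Since $\{k(k+1)\}^{-1/2}\ge\log(1+1/k)$, inequality (3) gives
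$$\sqrt{C'V'}\ge(1-\psi)^2\sqrt\psi\,\log J .$$

The competitor asks one coder chosen at random. It buys all remaining labels if that coder flags the item, and with probability $\psi$ otherwise. After a full purchase it returns
$$\frac{Y}{\psi+(1-\psi)D/n},$$
and otherwise it returns zero. This is a multiplicity estimator in the sense of Birnbaum and Sirken (1965). The denominator is the probability of a full purchase given $x$, so the scheme is design-valid. It has $C\le1+4n\psi$ and $V\le\psi H_n$. Letting $\psi\downarrow0$ yields
$$\Lambda(J,L)\ge\frac{\log^2J}{H_{J-1}}\ge\log J-1 .$$

**Claim 2: a fine scale forces a loss of order $\log^2L$.** Take $n=\min(L,J-1)$. Let the coder labels be i.i.d. Bernoulli$(p)$ given a uniform $p$, and let $Y=\sum_jG_j$ almost surely. With $p_k=(1+\sum_{j\le k}G_j)/(k+2)$,
$$M_k=(n+2)p_k-1,\qquad d_k=\frac{(n+2)^2p_{k-1}(1-p_{k-1})}{(k+2)^2}.$$
Since $p_k$ is the posterior mean of $p$,
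$$\mathbb E\sqrt{p_k(1-p_k)}\ge2\,\mathbb E\,p_k(1-p_k)\ge2\,\mathbb E\,p(1-p)=\tfrac13 .$$
Hence $\sqrt{C'V'}\ge(n/3)\log(1+n/3)$.

The competitor asks a random coder $I$. It also buys everything when an independent Bernoulli$(\varepsilon)$ variable $R$ equals one. It returns $nG_I+(R/\varepsilon)(Y-\sum_jG_j)$. This scheme is design-valid, with $C\le1+2n\varepsilon$ and $V=n^2/4$. Letting $\varepsilon\downarrow0$ gives
$$\Lambda(J,L)\ge\tfrac49\log^2(1+n/3).$$
Because $n\ge2L/3$ when $L\le J$, the two claims prove the lower bounds in Proposition 1.

## 5 Discussion

**When nesting loses.** In both examples, the competitor averages over its random choice of coder. The pseudo-outcome (1) instead conditions on that choice. For binary labels, the extremal example involves a rare construct that coders detect with item-specific sensitivity. Proposition 1(a) shows that no pattern of prices, coder dependence, or adaptive routing is asymptotically worse.

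**Design implications.** Within the range $L\le J$, the price remains of order $\log J$ exactly when $\log L=O(\sqrt{\log J})$. Hard labels and ordinary rating scales are therefore better protected than vote shares from a panel of comparable size to the coder pool. The conversion needs only the competitor, the outer regression $g$, and the ratio $V/C$. Errors in these last two inputs leave (1) unbiased.

**Scope and limitations.** The nested schemes may use up to $J$ paid tiers, and we make no claim that two paid tiers suffice. The constants in (b) are not optimized, so the bounds are not numerical guidance for a two-coder study. We compare schemes that treat items independently, and we count annotation cost but not computation. The leading constant for growing $L$, and the price for unevenly spaced label values, remain open.

## References

- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.
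- Birnbaum, Z. W., and Sirken, M. G. (1965). Design of sample surveys to estimate the prevalence of rare diseases. *Vital and Health Statistics* 2(11).
- Brawand, N., et al. (2026). Active multiple-prediction-powered inference. arXiv:2605.08429.
- Chae, W., Nwankwo, E., Qin, H., and Zhou, A. (2026). Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707.
- Chew, R., and Williams, M. R. (2026). Design-based supervised learning with noisy human labels. arXiv preprint.
- Chipperfield, J. O., and Steel, D. G. (2009). Design and estimation for split questionnaire surveys. *J. Official Statistics* 25.
- Cowen-Breen, C., et al. (2026). Multiple-prediction-powered inference. arXiv:2603.27414.
- de la Peña, V. H., Lai, T. L., and Shao, Q.-M. (2009). *Self-Normalized Processes*. Springer.
- Egami, N., Hinck, M., Stewart, B., and Wei, H. (2023). Using imperfect surrogates for downstream inference. *NeurIPS*.
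- Erdős, P. (1949). On a theorem of Hsu and Robbins. *Ann. Math. Statist.* 20.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Giles, M. B., and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* 7.
- Gorodetsky, A. A., Geraci, G., Eldred, M. S., and Jakeman, J. D. (2020). A generalized approximate control variate framework for multifidelity uncertainty quantification. *J. Comput. Phys.* 408.
- Ham, D. W., Zhao, X., Jasin, S., and Yang, F. (2026). Human-AI-powered hypothesis testing. arXiv:2609.28859.
- Hsu, P. L., and Robbins, H. (1947). Complete convergence and the law of large numbers. *PNAS* 33.
- Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
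- Mori, T. (1976). The strong law of large numbers when extreme terms are excluded from sums. *Z. Wahrsch. Verw. Gebiete* 36.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Rhee, C.-H., and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Schaden, D., and Ullmann, E. (2020). On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.* 8.
- Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

## A Variance of a Nested Scheme

**Variance decomposition.** Summation by parts in (1) gives
$$\widetilde Y-Y=\sum_{k=1}^\tau(R_kW_k-R_{k-1}W_{k-1})(Y-\mu_{k-1}).$$
Given $x$ and the seed, $R_kW_k$ is a martingale with second moment $W_k$. Therefore
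$$C'=\mathbb E\sum_k\frac{\kappa_{j_k}}{W_k},\qquad V'=\operatorname{Var}Y+\mathbb E\sum_k(W_k-W_{k-1})(Y-\mu_{k-1})^2.\tag{4}$$

**Proof of (2).** Let $\gamma=\mathsf{Spend}/C$ and $W_k=\max(1,\gamma s_k)$. Then $C'\le C$. Let $\mu_{k-1}$ be the average of $\phi_s$ over $[W_{k-1}/\gamma,W_k/\gamma)$, or zero if this interval is empty. The interval is contained in $[s_{k-1},s_k)$, so $\mu_{k-1}$ uses only the permitted information. By Jensen's inequality, the last term of (4) is at most $\gamma\,\mathsf{Err}$. Finally, design validity implies $\operatorname{Var}Y\le V$. ∎

**Proof of (3).** If the adjudicator occupies position $\tau\le n$, complete the order with the unused coders and set $W_k=W_\tau$ for $\tau\le k\le n$. The adjudicator's price is $n$, so $C'\ge\mathbb E\sum_{k\le n}1/W_k$.

Condition on the seed. By exchangeability, the coder labels in this adaptive order have the law of $(G_1,\dots,G_n)$, and $Y$ is the same function of them. In (4), discard any term with $k=n+1$ and replace $\mu_{k-1}$ by $M_{k-1}$. Neither change increases the expression. Since $M_n=Y$, orthogonality of martingale increments gives $V'\ge\mathbb E\sum_{k\le n}W_kd_k$. Cauchy–Schwarz completes the proof. ∎

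## B Cost of Replay

**Notation.** From now on we fix $x$ and take expectations over the simulation, unless averaging over $P$ is stated. Put
$$c=\mathbb E_az_a,\qquad\sigma^2=\mathbb E_aF_a^2 .$$
Their $P$-averages are $C$ and $V$, and $\mathbb E_aF_a=Y-g$. The accuracy bounds are trivial when $\sigma=0$, so there we assume $0<\sigma<\infty$. Each seed carries an independent uniform variable for breaking ties. The symbol $\lesssim$ hides absolute constants.

For the set $\Pi$ of runs that have arrived by $t$, the Mecke formula states that
$$\mathbb E\sum_{a\in\Pi}\varphi(a,\Pi)=t\,\mathbb E_a\mathbb E\,\varphi(a,\Pi\cup\{a\})\qquad(\varphi\ge0).$$
For sums over ordered pairs of distinct runs, one inserts two independent runs and the factor is $t^2$ (Last and Penrose, 2017, Chapter 4).

**Termination.** On every $x$, a run consults the adjudicator with positive probability. Otherwise, changing the adjudicator's label would leave $\mathbb E_af_a$ unchanged, contrary to Assumption 2. Thus $z_J(t)$ is eventually at least the adjudicator's price, and replay buys that label almost surely.

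**Lemma 1.** *The set of sources used by $\mathrm{Replay}(t)$ increases with $t$. Its total price is at most*
$$K_t:=Jz_J(t)+z_2(t)+\sum_{i=2}^{J-1}z_i(t)\le2S_t,\qquad S_t:=\sum_iz_i(t).$$
*Moreover,*
$$\int_0^\infty\mathbb EK_t\,\frac{dt}{t^2}=(H_{J-1}+2)\,c,\tag{5}$$
$$\int_0^\infty\mathbb E\min\{z_1(t),K_t\}\,\frac{dt}{t^2}\le(\log H_J+7)\,c.\tag{6}$$

*Proof.* Monotonicity holds because $z_2(t)$ and $z_J(t)$ are nondecreasing. The sources priced at most $z_J$ cost at most $Jz_J$ in total, and they include all sources used by runs of rank $J$ or beyond. The first run spends at most $z_2$. This gives the bound $K_t$. Both $Jz_J$ and $K_t-Jz_J$ are at most $S_t$.

Let $q$ be the decreasing quantile function of $z_a$, extended by zero beyond $1$. Let $\Gamma_i$ be the partial sums of independent standard exponential variables. Then $(z_i(t))_i$ has the law of $(q(\Gamma_i/t))_i$, and
$$\int_0^\infty q(\Gamma_i/t)\,\frac{dt}{t^2}=\frac c{\Gamma_i}.$$
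Since $\mathbb E\,\Gamma_i^{-1}=1/(i-1)$ for $i\ge2$, we obtain (5).

For (6), set $\delta=1/H_J$. Bound the minimum by $z_1$ when $\Gamma_1>\delta$, and by $K_t$ otherwise. We have $\mathbb E[\Gamma_1^{-1};\Gamma_1>\delta]\le\log(1/\delta)+1$ and $\mathbb E\,\Gamma_2^{-1}=1$. For $i\ge3$,
$$\mathbb E[\Gamma_i^{-1};\Gamma_1\le\delta]\le\delta\,\mathbb E(\Gamma_i-\Gamma_1)^{-1}=\frac{\delta}{i-2}.$$
The integral in (6) is therefore at most $c\{\log(1/\delta)+3+\delta(3+H_J)\}$. ∎

## C Accuracy of Replay

**Lemma 2.** *Let $w_a\ge0$ have mean $\bar w$, and let $\theta>0$. With the sum taken over runs that have arrived by $t$,*
$$\int_0^\infty\mathbb P\Big(\sum_iw_i>\theta t^2\Big)dt\le\frac{5\bar w}{\theta}.$$

*Proof.* The probability that some $w_i$ exceeds $\theta t^2$ is at most $t\,\mathbb P_a(w_a>\theta t^2)$, which integrates to $\bar w/(2\theta)$. Times $t<2\bar w/\theta$ contribute at most $2\bar w/\theta$. At later times, the sum of the terms not exceeding $\theta t^2$ has mean at most $\theta t^2/2$. By Chebyshev's inequality, this sum exceeds $\theta t^2$ with probability at most $4\mathbb E_a[w_a^2;w_a\le\theta t^2]/(\theta^2t^3)$. That bound integrates to at most $2\bar w/\theta$. ∎

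The next lemma separates visible error from error due to outputs too rare to have appeared. Let $F^*$ be the decreasing quantile function of $|F_a|$, extended by zero, and put $b_t=\int_0^{1/t}F^*(u)\,du$. Hardy's inequality gives
$$\int_0^\infty b_t^2\,dt=\int_0^\infty\Big(\frac1u\int_0^uF^*\Big)^2du\le4\sigma^2.\tag{7}$$

**Lemma 3.** *Form $\hat y_t$ and $\hat v_t$ after deleting at most one run, chosen by any rule. There is a function $T_t\ge1$ of the runs such that*
$$(\hat y_t-Y)^2\le T_t^2(\hat v_t+b_t^2),\qquad\mathbb E\,T_t^8\lesssim1,\tag{8}$$
*and inserting one run increases $T_t$ by at most one. For every $\eta>0$,*
$$\int_0^\infty\mathbb E\big[(\hat y_t-Y)^2;\ |\hat y_t-Y|\ge\eta/2,\ \hat v_t\le\eta^2\big]dt\lesssim\sigma^2.\tag{9}$$

*Proof.* Call a run large if $|F_a|$ lies in the top fraction $\min(1,1/t)$ of its distribution, and small otherwise. The number $n_t$ of large runs is Poisson with mean at most one. Put $u=tb_t$. Small runs have $|F_a|\le u$, and $t\,\mathbb E_a[|F_a|;\text{large}]=u$.

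Let $\xi$ be the centered sum of $F_i$ over all small runs, and let $\omega$ be their sum of squares. Define
$$T_t=\sqrt{n_t}+2+\frac{|\xi|}{\max(\sqrt\omega,u)}.$$
The retained large runs sum to at most $t\sqrt{n_t\hat v_t}$ in absolute value. Deleting a small run changes the sum by at most $u$ and the sum of squares by at most $u^2$. Hence
$$t|\hat y_t-Y|\le t\sqrt{n_t\hat v_t}+2u+|\xi|,\qquad t^2(\hat v_t+b_t^2)\ge\max(\omega,u^2).$$
This proves the first part of (8). An inserted run either raises $n_t$ by one, or changes $\xi$ by at most $u$ without decreasing $\omega$. This proves the insertion bound.

For the moment bound, let $s^2=\mathbb E\,\omega=\operatorname{Var}\xi$ and $s_*=\max(s,u)$. The Poisson exponential formula and $e^y-1-y\le y^2$ for $|y|\le1$ give $\mathbb E\,e^{\pm\xi/s_*}\le e$. The same formula, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\operatorname{Var}\omega\le u^2s^2$, gives $\mathbb P(\omega<s^2/2)\le e^{-s^2/(8u^2)}$. Consequently
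$$\mathbb E\Big(\frac{s_*}{\max(\sqrt\omega,u)}\Big)^{16}\le2^8+(s/u)^{16}e^{-s^2/(8u^2)}\lesssim1 .$$
Cauchy–Schwarz now yields $\mathbb E\,T_t^8\lesssim1$.

By rescaling $F$, it suffices to prove (9) for $\eta=1$. On the event in (9), considering $\hat v_t\le b_t^2$ and $\hat v_t>b_t^2$ separately gives
$$(\hat y_t-Y)^2\le2T_t^2b_t^2+16T_t^4\hat v_t^2 .$$
The first term is handled by (7). The second contributes $O(\sigma^2)$ over $t\le\sigma^2$, because $\hat v_t\le1$. That inequality also forces every retained run to satisfy $|F_i|\le t$. Expanding the square and applying the Mecke formula and the insertion bound gives
$$\mathbb E[T_t^4\hat v_t^2;\hat v_t\le1]\lesssim t^{-3}\,\mathbb E_a[F_a^4;|F_a|\le t]+t^{-2}\sigma^4 .$$
The integral of the right side over $t>\sigma^2$ is at most $3\sigma^2/2$. ∎

**Consequences for rounding.** We have $|m_t-Y|\le\min\{L,2|\hat y_t-Y|\}$, and $m_t=Y$ when $|\hat y_t-Y|<1/2$. Apply (9) with $\eta=1$, and Lemma 2 with $w_a=F_a^2$ and $\theta\in\{L^2,1\}$. This gives
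$$\int_0^\infty\mathbb E[(m_t-Y)^2;U_t^c]\,dt\lesssim\sigma^2,\qquad\int_0^\infty\mathbb P(m_t\ne Y)\,dt\lesssim\sigma^2.\tag{10}$$

## D The Uniform Upper Bound

Write $\ell=\log(2L)$.

**Lemma 4.** *The unsettled periods satisfy*
$$\Psi:=\int_0^\infty\mathbb E\big[T_t^2\sqrt{K_{2t}\hat v_t};\,U_t\big]\frac{dt}t\lesssim\ell\,\sigma\sqrt c .$$

*Proof.* Let $t_*=\sigma^2/L^2$. Since $\hat v_t\le L^2$ on $U_t$ and $\mathbb EK_{2t}\le4tc$, the expectation is $O(L\sqrt{tc})$. Times below $t_*$ thus contribute $O(\sigma\sqrt c)$.

Let $U_t^a$ be the event $U_t$ after a run with seed $a$ is inserted. By Markov's inequality, the original runs satisfy $\sum_iF_i^2>t^2/2$ with probability at most $\min(1,2\sigma^2/t)$. Outside that event, $U_t$ fails, and $U_t^a$ requires the new run to be retained and to satisfy $t/2\le|F_a|\le Lt$. Define
$$\chi(a,t)=\min(1,2\sigma^2/t)^{1/2}+\mathbf 1\{t/2\le|F_a|\le Lt\}.$$
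Then $\mathbb P(U_t)^{1/2}$ and $\mathbb P(U_t^a)^{1/2}$ are at most $\chi(a,t)$. For every $a$,
$$\int_{t_*}^\infty\chi(a,t)\,\frac{dt}t\le\log(2L^2)+2+\log(2L)\lesssim\ell.\tag{11}$$

Runs arriving in $(t,2t]$ are independent of $U_t$. The Mecke formula and Lemma 3 therefore give
$$\mathbb E[K_{2t};U_t]\le2\,\mathbb E[S_{2t};U_t]\le4t\,\mathbb E_a[z_a\chi(a,t)]$$
and
$$\mathbb E[T_t^4\hat v_t;U_t]\le t^{-1}\mathbb E_a\big[F_a^2\,\mathbb E\{(T_t+1)^4;U_t^a\}\big]\lesssim t^{-1}\mathbb E_a[F_a^2\chi(a,t)].$$
Apply Cauchy–Schwarz to the expectation in $\Psi$, and then to the integral against $dt/t$. By (11), times above $t_*$ contribute $O(\sqrt{c\ell\cdot\sigma^2\ell})$. ∎

**Proof of the upper bound in Proposition 1(b).** Consider block $t$ of Algorithm 1. Its cumulative spending levels $0=w_0<w_1<\cdots$ are at most $K_{2t}$, so $\sum_i(w_i-w_{i-1})/\sqrt{w_i}\le2\sqrt{K_{2t}}$. Actual dates are no earlier than provisional ones. The block's contribution to $\mathsf{Spend}$ is therefore at most
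$$\frac{K_{2t}}t+\frac2\alpha\sqrt{K_{2t}\hat v_t}\,\mathbf 1_{U_t}.$$

During the block, the date advances by at most its largest provisional date. This is at most $t$, and on $U_t$ it is also at most $\alpha\sqrt{K_{2t}/\hat v_t}$. By (8), the block's contribution to $\mathsf{Err}$ is at most
$$t(m_t-Y)^2\mathbf 1_{U_t^c}+4tT_t^2b_t^2+4\alpha T_t^2\sqrt{K_{2t}\hat v_t}\,\mathbf 1_{U_t}.$$

Averaging over $\zeta$ turns a sum over blocks into an integral against $dt/(t\log2)$. By (5), (7), and (10), the two totals given $x$ are
$$O(c\log J+\Psi/\alpha)\qquad\text{and}\qquad O(\sigma^2+\alpha\Psi).$$
Lemma 4 and Cauchy–Schwarz bound the $P$-average of $\Psi$ by $O(\ell\sqrt{CV})$. With $\alpha=\sqrt{V/C}/\ell$, we get
$$\mathsf{Spend}\lesssim C(\log J+\ell^2),\qquad\mathsf{Err}\lesssim V .$$
Inequality (2) completes the proof. ∎

## E The Sharp Constant

The run omitted by replay may be the only one that reveals a wrong forecast. To reach the constant one, we must recover that run or compensate for losing it.

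Fix $L$ and $\eta\in(0,1/4)$. Let $\bar y_t$ and $\bar v_t$ be the versions of $\hat y_t$ and $\hat v_t$ with no run deleted. Call time $t$ *clear* if $\bar v_t\le\eta^6$ and $|\bar y_t-y_t|\le\eta$ for some $y_t\in\{0,\dots,L\}$. Such a $y_t$ is unique. If $t$ is not clear, then either $\bar v_t>\eta^6$, or $\bar v_t\le\eta^2$ and $|\bar y_t-Y|>\eta$. Lemma 2 and (9) give
$$\int_0^\infty\mathbb P(t\text{ is not clear})\,dt\lesssim\eta^{-6}\sigma^2.\tag{12}$$

**Lemma 5.** *The error at clear times satisfies*
$$\int_0^\infty\mathbb E[(y_t-Y)^2;\ t\text{ is clear}]\,dt\le\Big\{\frac{(1+\sqrt\eta)^2}{(1-2\eta)^2}+O(L^2\eta)\Big\}\sigma^2 .$$

*Proof.* Put $h=\eta^3t$ and
$$\lambda(h)=\mathbb P_a(|F_a|>h),\qquad d(h)=\mathbb E_a[F_a;|F_a|>h].$$
Cauchy–Schwarz gives $d(h)^2\le\sigma^2\lambda(h)$. Let $F_i'=F_i\mathbf 1\{|F_i|\le h\}$, and let $Z_t$ be the centered sum of the $F_i'$. At a clear time $\sum_iF_i^2\le h^2$. In particular, no run has $|F_i|>h$, and
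$$\bar y_t-Y=Z_t/t-d(h).$$

*Case 1: $|Z_t|>\eta t$.* Take $\gamma=\pm1/(2h)$. We have $\mathbb E\prod_i(1+\gamma F_i')=\exp(\gamma t\,\mathbb E_aF_a')$, and $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. Hence $\mathbb E\exp(\gamma Z_t-\gamma^2\sum_iF_i'^2)\le1$. Combining this with the fourth moment of $Z_t$ yields
$$\mathbb P(t\text{ is clear},|Z_t|>\eta t)\le\min\Big\{2e^{1/4-1/(2\eta^2)},\ \frac{t\,\mathbb E_aF_a'^4+3t^2\sigma^4}{\eta^4t^4}\Big\}.$$
Use the first bound for $t\le\eta^{-5}\sigma^2$ and the second thereafter. The integral is at most
$$\big(2\eta^{-5}e^{1/4-1/(2\eta^2)}+\eta^2/2+3\eta\big)\sigma^2\lesssim\eta\sigma^2 .$$
This case contributes $O(L^2\eta\sigma^2)$.

*Case 2: $|Z_t|\le\eta t$ and $y_t\ne Y$.* Here $1\le|y_t-Y|\le|d(h)|+2\eta$. Thus $|d(h)|\ge1/2$ and $|y_t-Y|\le|d(h)|/(1-2\eta)$. The probability of a clear time is at most $e^{-t\lambda(h)}$.

Times $t<\eta\sigma^2$ contribute at most $L^2\eta\sigma^2$. Whenever this case is possible, $\lambda(h)\ge1/(4\sigma^2)$. So times $t>\eta^{-2}\sigma^2$ contribute at most $4L^2\sigma^2e^{-1/(4\eta^2)}\lesssim L^2\eta\sigma^2$.

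At the remaining times, $h\le h_*:=\eta\sigma^2$. Then $|d(h)|\le|d(h_*)|+h_*\lambda(h)$ and $\lambda(h)\ge\lambda(h_*)$. Using $ye^{-y/2}\le1$, we obtain
$$|d(h)|\,e^{-t\lambda(h)/2}\le\sigma\sqrt{\lambda(h_*)}\,e^{-t\lambda(h_*)/2}+\frac{\eta\sigma^2}{t}.$$
On $(\eta\sigma^2,\infty)$, the two terms have $L^2(dt)$ norms at most $\sigma$ and $\sqrt\eta\,\sigma$. Minkowski's inequality finishes the proof. ∎

**Racing two procedures.** Suppose two procedures would have bills $z$ and $z'$ if each were run alone. At each step, advance the one whose own cumulative bill after its next purchase would be smaller. Stop when either finishes. Neither bill then exceeds $\min(z,z')$, so the race costs at most $2\min(z,z')$.

**The plan.** Fix $r>1$ and put $\theta=r^2C/V$. Let $t_k=e^{\eta(k+\zeta)}$ for $k\in\mathbb Z$, with $\zeta$ uniform on $(0,1)$. At each $t=t_k$, do the following.

1. Execute $\mathrm{Replay}(t)$.
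2. Race the completion of the unfinished run against $\mathrm{Replay}(rt)$. If the replay wins, forecast $m_{rt}$. If no run is unfinished, skip the race.
3. If no forecast has been chosen, all outputs up to time $t$ are known. If $t$ is clear, forecast $y_t$.
4. If there is still no forecast, attempt $\mathrm{Replay}(rt)$, abandoning it before its bill would exceed $\theta t^2$. Forecast $m_{rt}$ if it finishes and zero otherwise.

All these purchases are dated $t_k$, and the forecast is held until $t_{k+1}$. The plan stops once the adjudicator is bought.

**Proof of the upper bound in Proposition 1(a).** We now average over $P$ as well. Averaging over $\zeta$ turns sums over $k$ into integrals against $dt/(\eta t)$.

Since $\kappa_j/s=\int_s^\infty\kappa_j\,dt/t^2$ and the replay sets increase, Step 1 contributes at most $(H_{J-1}+2)C$ to $\mathsf{Spend}$, by (5). Step 2 costs at most $2\min\{z_1(rt),K_{rt}\}$ at date $t$, so by (6) it contributes at most $2r\eta^{-1}(\log H_J+7)C$. Step 4 costs at most $\theta t^2$ and occurs only at times that are not clear. By (12), it contributes $O(\eta^{-7}\theta V)=O(\eta^{-7}r^2C)$. For fixed $\eta$ and $r$, it follows that
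$$\mathsf{Spend}\le(1+o(1))\,C\log J,$$
uniformly over problems and competitors.

The squared error of the forecast chosen at $t$ is at most
$$(y_t-Y)^2\mathbf 1\{t\text{ is clear}\}+L^2\mathbf 1\{m_{rt}\ne Y\}+L^2\mathbf 1\{2S_{rt}>\theta t^2\}.$$
Lemma 5 bounds the expected time integral of the first term. By (10), that of the second is $O(L^2V/r)$. By Lemma 2 and a change of variable, that of the third is at most $10L^2rC/\theta=10L^2V/r$. The forecast is held for time $(e^\eta-1)t$, so
$$\mathsf{Err}\le\frac{e^\eta-1}{\eta}\Big\{\frac{(1+\sqrt\eta)^2}{(1-2\eta)^2}+O\big(L^2\eta+L^2/r\big)\Big\}V .$$
Substitute both bounds into (2) and let $J\to\infty$. Then let $r\to\infty$ and $\eta\downarrow0$. This gives $\limsup_{J\to\infty}\Lambda(J,L)/\log J\le1$, which together with Claim 1 proves (a). ∎
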